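# On the compact sets where pointwise convergence of convex functions implies convergence of infima

Claude

*Autonomous unpublished manuscript*

### Introduction.

Suppose that convex functions $f_n:\mathbf R^d\to\mathbf R\cup\{+\infty\}$ converge at every point to $f:\mathbf R^d\to\mathbf R\cup\{+\infty\}$, and that $f$ is finite on a nonempty compact set $K$. Komuro ([6], Theorem 1.2) proved that

$$\inf_{K} f_n\longrightarrow \inf_{K} f \tag{0, 1}$$

if $K$ is convex. His Example 1, where $K$ is an arc of a parabola, shows that convexity cannot simply be omitted. We call $K$ *stable* if (0, 1) holds for all such sequences. In this paper we determine the stable sets, and we prove a sharp lower bound for the complexity of any description of them.

Other known results concern the functions rather than the set. As noted in [6], the work of Salinetti and Wets [9] gives (0, 1) for every compact $K$ when $f$ and all $f_n$ are lower semicontinuous and the domain of $f$ has an interior point. However, even a pointwise limit of polyhedral functions need not be lower semicontinuous. On intervals of the real line, Pinelis [7] characterized the limit functions for which the infima always converge. We know of no earlier characterization of the stable sets, even in the plane.

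In Chapter 1, we give a necessary and sufficient condition in every dimension. Near each of its points, $K$ lies in finitely many distinguished faces of its convex hull. It is stable exactly when, at every point, its part in the relative interior of each of these faces is not *thin*, a notion defined by means of convex sets. For an unstable set, (0, 1) already fails with finite valued polyhedral $f_n$. In the plane, thinness is decided by tangent directions.

In Chapter 2, we show how far this condition can be simplified. The stable sets form a subset of the space of compact subsets of $\mathbf R^d$, whose complexity is as follows. Completeness refers to Borel reductions.

| Dimension | The class of stable sets |
|---|---|
| $d=1$ | contains all nonempty compact sets |
| $d=2$ | is complete coanalytic |
| $d=3$ | is complete for differences of two analytic sets |
| $d\ge4$ | is complete $\mathbf\Pi^1_2$ |

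Consequently, for $d\ge3$, stability cannot be characterized by imposing a Borel condition on $(K,a)$ at every point $a\in K$. For $d\geq 4$, there is not even a $\mathbf\Sigma^1_2$ characterization.

Several ideas are borrowed. The words "thin" and "regular" come from potential theory. The special role of polytopes goes back to Gale, Klee and Rockafellar [3]. The use of uncountability in Example 2 resembles the argument of Kakutani and Klee [4] on the finite topology of a linear space. The coding in Lemma 2.4 is classical and goes back to Hurewicz (see [5], § 27.B). Becker [1] found sets complete at the second projective level in a different problem on pointwise convergence.

### Chapter 1. A characterization of stable sets.

Let $K\subset\mathbf R^d$ be nonempty and compact, and let $C=\operatorname{co}K$ be its convex hull. A sequence $f_n\to f$ as in the Introduction is called *admissible*. A point $a\in K$ is *regular* if

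$$\liminf_{n\to\infty}f_n(x_n)\ge\inf_K f \tag{1, 1}$$

for every admissible sequence and all $x_n\in K$ with $x_n\to a$. The inequality $\limsup_n\inf_Kf_n\le\inf_Kf$ always holds. Hence, by compactness, $K$ is stable if and only if all its points are regular.

Faces are understood to be nonempty, and we use their standard properties ([8], § 18). Each face $F$ of $C$ is compact, $F=C\cap\operatorname{aff}F$, and $C\setminus F$ is convex. The proper faces of $F$ have smaller dimension, and their union is $F\setminus\operatorname{ri}F$.

A face $G$ of $C$ is *active* at $a\in K$ if there is no neighborhood $V$ of $a$ such that $K\cap G\cap V$ is covered by finitely many proper faces of $G$. This forces $a\in G$. A maximal active face is called *principal*.

Let $G$ be a compact convex set and $a\in G$. A convex set $U\subset G$ is *radial* at $a$ if, for every $y\in G$, it contains $a+\lambda(y-a)$ for all sufficiently small $\lambda\ge0$. A set $E\subset\operatorname{ri}G$ is *thin* at $a$ in $G$ if it is disjoint from some such $U$. Thinness depends only on the part of $E$ near $a$, and it is preserved by finite unions. We often use the following observations.

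(T1) If $p:G\to\mathbf R$ is convex and $p(a)<\inf_Ep$, then $E$ is thin at $a$. Indeed, a suitable level set of $p$ serves as $U$.

(T2) If $S\subset G$ is a polytope and $a\in\overline{E\cap S}$, then $E$ is not thin at $a$. Indeed, a radial convex set contains $a+\varepsilon(S-a)$ for some $\varepsilon>0$, and this is a neighborhood of $a$ in $S$.

#### § 1.1

**THEOREM 1.1.** *For $a\in K$, the following are equivalent.*

(a) *The point $a$ is regular.*

(b) *The inequality* (1, 1) *holds whenever $K\ni x_n\to a$ and $\{f_n\}$ is an admissible sequence of finite valued functions.*

(c) *For every principal face $G$ at $a$, the set $K\cap\operatorname{ri}G$ is not thin at $a$ in $G$.*

*Thus $K$ is stable if and only if* (c) *holds at each of its points.*

**REMARK.** If $K$ is convex, its only principal face at any point is $K$, and (c) is evident. This is the theorem of [6]. Every point of $K\cap\operatorname{ri}C$ also satisfies (c). In (b) we may take the $f_n$ polyhedral, by approximating $f_n$ within $1/n$ on the ball of radius $n$.

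The proof needs two lemmas.

**LEMMA 1.2.** (i) *There are only finitely many principal faces at $a$, and they cover $K$ near $a$. They are the maximal members of any finite family of active faces covering $K$ near $a$.*

(ii) *A face $G$ is active at $a$ if and only if there are $x_n\in K\cap G$, $x_n\to a$, such that no proper face of $G$ contains more than $d$ terms of the sequence.*

**PROOF.** (i). For every face $F$, finitely many active faces cover $K\cap F$ near $a$. This is trivial if $F$ is active, and otherwise it follows by induction on $\dim F$. Taking $F=C$, we obtain active faces $G_1,\dots,G_m$ covering $K$ near $a$. Every active face $G$ lies in some $G_i$, since otherwise its proper faces $G\cap G_i$ would cover $K\cap G$ near $a$. This proves (i).

(ii). Such a sequence clearly makes $G$ active. Conversely, let $G$ be active. Each nonempty subset of $\{x_1,\dots,x_{n-1}\}$ generates a smallest face of $G$. Choose $x_n\in K\cap G$, with $|x_n-a|<1/n$, outside those of these finitely many faces which are proper. If $x_{n_1},\dots,x_{n_k}$, with $n_1<\dots<n_k$, lie in one proper face, then the initial segments of this list generate a strictly increasing chain of proper faces. Hence $k\le\dim G\le d$. ∎

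**LEMMA 1.3.** *Given a sequence $\{v_n\}\subset\mathbf R^k$, we can pass to a subsequence and choose positive numbers $M_n\to\infty$ such that every linear function $h$ either vanishes at all $v_n$ or satisfies $M_n|h(v_n)|\to\infty$.*

**PROOF.** We use induction on $k$. The assertion is trivial if infinitely many $v_n$ are zero. Otherwise we may assume that $v_n\neq0$ and $v_n/|v_n|\to e$. The induction hypothesis, applied to the projections $v_n'$ of $v_n$ onto $e^\perp$, gives a further subsequence and numbers $M_n'$. Put $M_n=\max\{M_n',n/|v_n|\}$. If $h(e)\ne0$, then $M_n|h(v_n)|\to\infty$. If $h(e)=0$, then $h(v_n)=h(v_n')$, and the choice of $M_n'$ applies. ∎

**PROOF of THEOREM 1.1.** Clearly (a) implies (b).

(c) ⇒ (a). Suppose that $a$ is not regular. By passing to a subsequence and using Lemma 1.2, we may assume that $f_n(x_n)\le\alpha<\inf_Kf$ and that all $x_n$ lie in one principal face $G$. By convexity, $f$ is finite on $G$.

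Fix $y\in\operatorname{ri}G$ and $0<\lambda<1$, and put $y_\lambda=(1-\lambda)a+\lambda y\in\operatorname{ri}G$. Take a simplex in $G$ which is a neighborhood of $y_\lambda$ in $\operatorname{aff}G$. For large $n$, the function $f_n$ is finite at its vertices, hence on the simplex. Finite convex functions converging pointwise to a finite limit on a relatively open convex set converge locally uniformly there ([8], Theorem 10.8). Therefore

$$f(y_\lambda)=\lim_{n\to\infty}f_n((1-\lambda)x_n+\lambda y)\le(1-\lambda)\alpha+\lambda f(y).$$

Let $p$ be the lower semicontinuous hull of $f|_G$. It is finite and convex, and it agrees with $f$ on $\operatorname{ri}G$. Letting $\lambda\to0$ gives $p(a)\le\alpha$. By (T1), the set $K\cap\operatorname{ri}G$ is thin at $a$.

(b) ⇒ (c). Assume that $a=0$, that $G$ is principal, and that a radial convex set $U\subset G$ misses $E=K\cap\operatorname{ri}G$. Then $0\notin\operatorname{ri}G$. Let $G_1,\dots,G_m$ be the other principal faces, and choose $r>0$ with

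$$K\cap\{|x|<r\}\subset G\cup G_1\cup\dots\cup G_m .$$

Take $x_n$ as in Lemma 1.2 (ii). After deleting finitely many terms, no $x_n$ lies in any $G_i$. Apply Lemma 1.3 to the vectors $(1,x_n)$. We now construct finite convex functions violating (1, 1), first on $\operatorname{aff}G$ and then on $\mathbf R^d$.

The gauge $x\mapsto\inf\{t>0\mid x\in tU\}$ is finite and convex on $G$, and it is at least $1$ on $E$. Its lower semicontinuous hull $p$ on $G$ satisfies $p\ge0$, $p(0)=0$, and $p\ge1$ on $E$. Write $p=\sup_i\ell_i$ on $G$ with a sequence of affine functions $\ell_i$, and put $p_n=\max_{i\le n}\ell_i$. Since $p_n(0)\le0$, we can pass to a subsequence of the pairs $(x_n,M_n)$ so that $p_n(x_n)\le1/2$.

Next we treat the relative boundary of $G$. Fix $c\in\operatorname{ri}G$, and let $\Sigma$ be the set of affine functions $h$ on $\operatorname{aff}G$ with $h(c)=1$ and $\min_Gh=0$. This set is bounded. The zeros of $h\in\Sigma$ in $G$ form a proper face, so $M_nh(x_n)\to\infty$. Define finite convex functions on $\operatorname{aff}G$ by

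$$b_n(y)=\sup_{h\in\Sigma}\bigl(\min\{1,M_nh(x_n)\}-M_nh(y)\bigr).$$

We have $b_n(x_n)\le0$, and $b_n\le1$ on $G$. If $y\in G\setminus\operatorname{ri}G$, some $h\in\Sigma$ vanishes at $y$, so $b_n(y)=1$ for large $n$. If $y\in\operatorname{ri}G$, then $\inf_{h\in\Sigma}h(y)>0$, so $b_n(y)\to-\infty$. Thus $\varphi_n=\max\{p_n,b_n\}$ converges pointwise on $G$ to a finite function which is at least $1$ on $K\cap G$, while $\varphi_n(x_n)\le1/2$.

For the extension, let $F$ be any face of $C$, and let $g_n$ be finite convex functions on $\operatorname{aff}F$. The compact convex set

$$Y_n=\operatorname{co}\bigl(\{x\in C\mid\operatorname{dist}(x,F)\ge1/n\}\cup(\{x_n\}\setminus F)\bigr)$$

lies in $C\setminus F$, hence misses $\operatorname{aff}F$. Let $P$ be the orthogonal projection onto $\operatorname{aff}F$. By strict separation and scaling, there is an affine function $u_n$ which vanishes on $\operatorname{aff}F$ and is at least $g_n\circ P$ on $Y_n$. The finite convex function

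$$\max\{0,\ g_n\circ P-u_n\}$$

equals $\max\{0,g_n\}$ on $F$, tends to $0$ on $C\setminus F$, and vanishes at $x_n$ if $x_n\notin F$.

Let $\psi_n$ be this function for $F=G$ and $g_n=\varphi_n$. Let $\psi_n^i$ be this function for $F=G_i$ and $g_n=1$. Put

$$f_n(x)=\max\{\psi_n(x),\psi_n^1(x),\dots,\psi_n^m(x),\ |x|/r,\ n\operatorname{dist}(x,C)\}.$$

These functions converge pointwise on $\mathbf R^d$. The limit is $+\infty$ outside $C$, finite on $C$, and at least $1$ on $K$. But $f_n(x_n)\le1/2$ for large $n$, so (b) fails. ∎

#### § 1.2

A *tangent direction* of $E$ at $a$ is a limit of $(x_n-a)/|x_n-a|$ with $x_n\in E\setminus\{a\}$ and $x_n\to a$. A direction $e$ is *feasible* for $G$ at $a$ if $a+\varepsilon e\in G$ for some $\varepsilon>0$.

**THEOREM 1.4.** *Let $G$ be compact and convex, $a\in G\setminus\operatorname{ri}G$, and $E\subset\operatorname{ri}G$. Assume either that $\dim G\le2$, or that $G$ has exactly one supporting hyperplane at $a$ in $\operatorname{aff}G$ and this hyperplane meets $G$ only at $a$. Then $E$ is thin at $a$ if and only if none of its tangent directions at $a$ is feasible.*

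**PROOF.** Take $a=0$ and work in $\operatorname{aff}G$. The case $\dim G=1$ is immediate. Otherwise the cone $P=\bigcup_{t>0}tG$ is either a planar sector, possibly without one or both bounding rays, or an open half-space together with $0$. In both cases, each nonzero $e\in P$ has a neighborhood in $P$ lying in a cone generated by finitely many points of $G$. So a feasible tangent direction excludes thinness, by (T2).

Suppose now that no tangent direction is feasible. We may assume that $0\in\overline E$.

In the half-space case, choose orthogonal coordinates $x=(x',\eta(x))$ with $\eta>0$ on $G\setminus\{0\}$.

In the planar case, all tangent directions lie on the two bounding rays. By splitting $E$ into two parts, we may assume that it has only one tangent direction $e$, and $e\notin P$. Choose the coordinates so that $e=(1,0)$ and $\eta\ge0$ on $G$. Then $y'\le0$ whenever $y\in G$ and $\eta(y)=0$.

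In both cases $\eta(x)/|x'|\to0$ as $x\to0$ in $E$. After restricting $E$ to a neighborhood of $0$, we have $0<\eta(x)\le|x'|$ on $E$, and also $x'>0$ in the planar case. Put

$$p(y)=\sup_{x\in E}\left(\frac{2\langle x',y'\rangle}{|x'|^2}-\frac{\eta(y)}{\eta(x)}\right),\qquad y\in G.$$

If $\eta(y)=0$, all terms are nonpositive. If $\eta(y)>0$, the terms with small $|x|$ are negative, and the others are bounded above. So $p$ is finite and convex, $p(0)=0$, and $p\ge1$ on $E$. Now (T1) applies. ∎

**COROLLARY 1.5.** (i) *If $C$ is a polytope, then $K$ is stable.*

(ii) *Let $d=\dim C=2$. Then $K$ is stable if and only if $K\cap\operatorname{int}C$ has a feasible tangent direction at every $a\in K\cap\partial C$ at which $C$ is active.*

(iii) *Let $d\ge2$, and let $C$ be a smooth, strictly convex body. Then $K$ is stable if and only if every point of $\partial C$ is a nontangential limit of points of $K\cap\operatorname{int}C$.*

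**PROOF.** If an active face $G$ is a polytope, then $a\in\overline{K\cap\operatorname{ri}G}$, and (T2) applies. This gives (i), and it disposes of the proper faces in (ii). In (iii) we have $\partial C\subset K$, and all proper faces are points, so $C$ is active at every point of $K$. The rest follows from Theorems 1.1 and 1.4. ∎

#### § 1.3

In general, polytopes do not suffice to detect that a set is not thin, as Example 2 will show. Their vertices must be replaced by portions of compact sets.

Let $G\subset\mathbf R^d$ be compact and convex, $0\in G$, and $E\subset\operatorname{ri}G$. Interiors in this section are taken in $\operatorname{aff}G$. A compact set $B\subset G$ is *$0$-small* if the interior of $\operatorname{co}(B\cup\{0\})$ misses $E$. It is *$(j+1)$-small* if, for every nonempty compact $S\subset G$, there are a rational open ball $V$ meeting $S$ and a rational $\varepsilon\in(0,1]$ such that $B\cup\varepsilon(S\cap\overline V)$ is $j$-small.

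**THEOREM 1.6.** *The set $E$ is thin at $0$ in $G$ if and only if $\{0\}$ is $2d$-small.*

**PROOF.** The case $G=\{0\}$ is trivial. Suppose that a radial convex set $U$ misses $E$. We show by induction that every compact $B\subset\overline U$ is $j$-small. For $j=0$, this follows from $\operatorname{int}\overline U=\operatorname{int}U$. A nonempty compact $S\subset G$ is the union of the closed sets $\{y\in S\mid y/m\in\overline U\}$. By Baire's theorem, there are $m$ and a rational ball $V$ meeting $S$ with $m^{-1}(S\cap\overline V)\subset\overline U$. This gives the induction step.

For the converse, we prove the following by induction on $j$. *If $B$ is $j$-small, there is $g:G\to(0,1]$ such that $B\cup\{g(y)y\mid y\in T\}$ is $0$-small whenever $T\subset G$ has at most $j$ points.*

This is trivial for $j=0$. Let $B$ be $(j+1)$-small, and call a compact set $A\subset G$ good if $B\cup\varepsilon A$ is $j$-small for some $\varepsilon\in(0,1]$. Remove from $G$ all rational open balls $V$ for which $G\cap V$ is covered by countably many good sets. If the remainder $S$ were nonempty, some ball $V$ meeting $S$ would make $S\cap\overline V$ good, and this ball would have been removed. Hence $G=\bigcup_{i\ge1}A_i$ with good sets $A_i$.

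Let $\varepsilon_i$ be the corresponding numbers, and let $g_i$ be given by the induction hypothesis for $B\cup\varepsilon_iA_i$. Let $i(y)$ be the least $i$ with $y\in A_i$, and put

$$g(y)=\min\{\varepsilon_{i(y)},g_1(y),\dots,g_{i(y)}(y)\}.$$

It suffices to consider a nonempty $T$ with at most $j+1$ points. Choose $y_0\in T$ with least index $i=i(y_0)$. Then $B\cup\{g(y)y\mid y\in T\}$ lies in

$$\operatorname{co}\bigl(\{0\}\cup B\cup\varepsilon_iA_i\cup\{g_i(y)y\mid y\in T\setminus\{y_0\}\}\bigr),$$

whose interior misses $E$. This completes the induction.

Apply the assertion to $B=\{0\}$ and $j=2d$, and put $U=\operatorname{co}\{g(y)y\mid y\in G\}$. This set is radial. By Steinitz's theorem (see [2]), an interior point of the convex hull of a subset of $\mathbf R^k$ is interior to the hull of at most $2k$ of its points. Hence $\operatorname{int}U$ misses $E$.

For $x\in E$, the set $U$ contains a small positive multiple of a simplex having $x$ in its interior. So $\varepsilon x\in\operatorname{int}U$ for some $\varepsilon\in(0,1)$. If also $2x\in U$, then $x\in\operatorname{int}U$, which is impossible. Thus the radial set $\frac12U$ misses $E$. ∎

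### Chapter 2. The complexity of the class of stable sets.

**DEFINITIONS.** Let $\mathcal K_d$ be the space of nonempty compact subsets of $\mathbf R^d$ with the Hausdorff metric, and let $\mathcal S_d\subset\mathcal K_d$ consist of the stable sets. A subset of a Polish space is $\mathbf\Pi^1_2$ if it has the form $\{x\mid(x,z)\in A\text{ for all }z\}$, where $A$ is analytic and $z$ ranges over the Cantor space. A member of a class is *complete* if every subset of the Cantor space belonging to that class is its inverse image under a Borel map.

**THEOREM 2.1.** (i) *$\mathcal S_1=\mathcal K_1$.*

(ii) *$\mathcal S_2$ is complete coanalytic.*

(iii) *$\mathcal S_3$ is complete for the class of sets $A\setminus A'$ with $A$ and $A'$ analytic. In particular, it is neither analytic nor coanalytic.*

(iv) *For $d\ge4$, the set $\mathcal S_d$ is complete $\mathbf\Pi^1_2$.*

Assertion (i) follows from Corollary 1.5. We prove the upper bounds in § 2.1, construct examples in § 2.2, and deduce completeness in § 2.3.

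#### § 2.1

We use four classical theorems ([5], 14.11, 18.10, 18.18 and 12.13).

- A set which is analytic and coanalytic is Borel (Suslin).
- A Borel set with countable sections is a countable union of graphs of Borel functions with Borel domains (Lusin–Novikov).
- A Borel set with $\sigma$-compact sections has a Borel projection (Arsenin–Kunugui).
- There are Borel maps $y_i:\mathcal K_d\to\mathbf R^d$, $i\geq 1$, such that $\{y_i(F)\}$ is a dense subset of $F$ for every $F$ (Kuratowski–Ryll-Nardzewski).

Convex hull, finite union, intersection and affine dimension are Borel operations on compact sets. For convex $G$, the relation $x\in\operatorname{ri}G$ is Borel, since it says that $x\in G$ and $x+(x-G)/m\subset G$ for some $m$. A compact convex $F\subset C$ fails to be a face exactly when there are $x\in C\setminus F$ and $y\in C$ with midpoint in $F$. By the Arsenin–Kunugui theorem, the relations "$F$ is a face of $C$" and "$K$ meets $\operatorname{ri}G$" are therefore Borel.

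**PROPOSITION 2.2.** (i) *In every dimension, the set of pairs $(K,a)$ such that $a$ is a regular point of $K$ is analytic.*

(ii) *Let $\mathcal N$ be a Borel set of pairs $(K,a)$, with $a\in K$, for each of which only finitely many faces of $\operatorname{co}K$ contain $a$. Then the regular pairs in $\mathcal N$ form a Borel set.*

**PROOF.** The relation "$G$ is active at $a$" is coanalytic in $(K,a,G)$ by its definition. It is analytic by Lemma 1.2 (ii), because the condition there says that the barycenter of any $d+1$ terms lies in $\operatorname{ri}G$. So it is Borel.

The relation "$G$ is principal at $a$" is now coanalytic by its definition, and analytic by the last assertion of Lemma 1.2 (i). It is thus Borel, with finite sections. By the Lusin–Novikov theorem, a quantifier over principal faces can be replaced by a countable quantifier.

(i). Translate $a$ to $0$, and apply § 1.3 with $E=K\cap\operatorname{ri}G$. A set $B$ fails to be $0$-small exactly when $\operatorname{co}(B\cup\{0\})$ has the dimension of $G$ and its relative interior meets $K$. This is a Borel relation. Coanalytic sets are preserved by Borel inverse images, countable unions and universal quantification over a Polish space. By induction, "$B$ is $j$-small" is coanalytic for every $j$. So thinness is coanalytic by Theorem 1.6, and condition (c) of Theorem 1.1 is analytic.

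(ii). The Lusin–Novikov and Kuratowski–Ryll-Nardzewski theorems give Borel maps $y_i=y_i(K,a)\in C$ on $\mathcal N$ such that, for each face $F\ni a$, the points $y_i$ belonging to $F$ are dense in $F$.

Let $G\ni a$ be a face and $y\in G$. The point $(a+y)/2$ lies in the relative interior of a face $F$ with $a\in F\subset G$. It is therefore a convex combination of finitely many $y_i\in G$. It follows that

$$\operatorname{co}\bigl(\{a\}\cup\{a+\varepsilon_i(y_i-a)\mid y_i\in G\}\bigr) \tag{2, 1}$$

is radial at $a$ in $G$ for every sequence $\varepsilon_i\in(0,1]$. Conversely, every radial convex set contains a set of this form.

The set (2, 1) is a countable union of polytopes, and its disjointness from $K\cap\operatorname{ri}G$ is a Borel relation in $(K,a,G,\{\varepsilon_i\})$. Hence thinness, and with it irregularity, is analytic on $\mathcal N$. Part (i) and Suslin's theorem finish the proof. ∎

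**PROOF of THEOREM 2.1, the upper bounds.** Since stability means that every point is regular, Proposition 2.2 (i) shows that $\mathcal S_d$ is $\mathbf\Pi^1_2$. A planar compact convex set has at most four faces through any point. So $\mathcal S_2$ is coanalytic by Proposition 2.2 (ii).

Let $d=3$. Call $a\in K$ a vertex if the normal cone of $C$ at $a$ has nonempty interior. This is a Borel relation. Each $K$ has only countably many vertices, because these interiors are disjoint. By Proposition 2.2 (i) and the Lusin–Novikov theorem, the condition "all vertices of $K$ are regular" is analytic.

If $a$ is not a vertex, only finitely many faces contain it. This is clear if $\dim C\le2$ or $a\in\operatorname{int}C$. Otherwise the normal cone is closed, pointed and at most two dimensional, so it is generated by two nonzero vectors $u_1,u_2$. Every proper face through $a$ then lies in the face exposed by $u_1$ or in that exposed by $u_2$, and these two faces are planar. By Proposition 2.2 (ii), the condition "all other points of $K$ are regular" is coanalytic. Hence $\mathcal S_3$ is a difference of two analytic sets. ∎

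#### § 2.2

All our examples use the parabola $\gamma(\theta)=(\theta,\theta^2)$ and the sets

$$Q=\{(x,y)\mid x^2\le y\le4\},\qquad \Lambda=\{t(1,w)\mid t\ge0,\ w\in Q\}\subset\mathbf R^3 .$$

For binary words $s$, define intervals by $I_\emptyset=[0,1]$, with $I_{s0}$ and $I_{s1}$ the first and last closed tenths of $I_s$. Let $\Gamma$ be the resulting Cantor set. The endpoints of its bounded gaps form a countable dense subset $\Gamma_0$.

From now on, $s$ has length $n\ge1$. We write $\delta_s=10^{-n}$ for the length of $I_s$ and $m_s$ for its midpoint. Put

$$w_s=(m_s,\ m_s^2+\delta_s^2)\in\operatorname{int}Q,$$

$$J_{s0}=(m_s-8\delta_s,\ m_s+\delta_s/4),\qquad J_{s1}=(m_s-\delta_s/4,\ m_s+8\delta_s).$$

Distinct intervals $I_s$ of level $n$ are at distance at least $8\cdot10^{-n}$, so $J_{si}\cap\Gamma=I_{si}\cap\Gamma$. If $J_{si}=(\alpha,\beta)$, define a linear function and a cap of $Q$ by

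$$\ell_{si}(t,x,y)=(\alpha+\beta)x-\alpha\beta t-y,\qquad H_{si}=\{w\in Q\mid\ell_{si}(1,w)>0\}.$$

Since $\ell_{si}(1,x,y)=(x-\alpha)(\beta-x)-(y-x^2)$ and $\alpha,\beta\in[-1,2]$, we have

$$\ell_{si}(1,w_s)=\delta_s^2,\qquad \ell_{si}(1,0,0)\ge-4. \tag{2, 2}$$

For $\theta\in\Gamma$, the point $\gamma(\theta)$ belongs to $H_{si}$ exactly when $\theta\in I_{si}$. Every $(x,y)\in H_{si}$ satisfies $\operatorname{dist}(x,\Gamma)\le9\delta_s$ and $0\le y-x^2\le81\delta_s^2$. Hence each point of $Q\setminus\gamma(\Gamma)$ belongs to only finitely many caps.

**LEMMA 2.3.** (i) *If $\theta\in I_{s0}$ and $\theta'\in I_{s1}$, then $w_s\in\operatorname{co}\{\gamma(\theta),\gamma(\theta'),\gamma(-2),\gamma(2)\}$.*

(ii) *Let $L\subset\Gamma$ be countable. Let $\mathcal T$ be a set of words such that each point of $\Gamma\setminus L$ lies in only finitely many $I_s$, $s\in\mathcal T$. Then we can choose $i(s)\in\{0,1\}$ so that each point of $Q$ lies in only finitely many $H_{s\,i(s)}$, $s\in\mathcal T$. Consequently*

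$$q=\max\Bigl\{0,\ \sup_{s\in\mathcal T}\delta_s^{-14}\ell_{s\,i(s)}\Bigr\}$$

*is a finite convex function on $\Lambda$ with $q(0)=0$.*

**PROOF.** (i). Over $x=m_s$, the chord from $\gamma(\theta)$ to $\gamma(\theta')$ has height at most $m_s^2+\delta_s^2/4$. So $w_s$ lies between this chord and the upper edge of $Q$.

(ii). Enumerate $L$ without repetitions as $\theta_1,\theta_2,\dots$. If $I_s$ meets $L$, choose $i(s)$ so that $I_{s\,i(s)}$ does not contain the first point of $L\cap I_s$ in this enumeration. Otherwise choose it arbitrarily. If $\theta_k\in I_{s\,i(s)}$, then $I_s$ also contains some $\theta_j$ with $j<k$, which bounds the length of $s$. This settles the points of $\gamma(L)$. The points of $\gamma(\Gamma\setminus L)$ are covered by the hypothesis, and the remaining points of $Q$ were treated above. ∎

**EXAMPLE 1.** For a nonempty compact $L\subset\Gamma$, let $K_2(L)$ be the union of

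$$\{(x,y)\in Q\mid y-x^2\le\operatorname{dist}(x,L)^2\} \tag{2, 3}$$

and all chords $[\gamma(\alpha),\gamma(\beta)]$, where $(\alpha,\beta)$ runs over the bounded gaps of $\Gamma$. This set is compact, and its convex hull is $Q$. We claim that

*$K_2(L)$ is stable if and only if $L\subset\Gamma_0$.*

We use Corollary 1.5 (ii). For $\theta\in[-2,2]\setminus L$, the set contains a neighborhood of $\gamma(\theta)$ in $Q$. If it contains $(x,4)$ with $|x|<2$, it contains the vertical segment of $Q$ below that point. So only the points $\gamma(\theta)$ with $\theta\in L$ remain. At these points $Q$ is active, since the set contains the whole parabolic arc.

If $\theta\in L\cap\Gamma_0$, a chord ending at $\gamma(\theta)$ provides a feasible tangent direction.

Let $\theta\in L\setminus\Gamma_0$. On (2, 3) we have $y-x^2\le(x-\theta)^2$. On the chord over $(\alpha,\beta)$ we have

$$y-x^2=(x-\alpha)(\beta-x)\le|x-\theta|(\beta-\alpha).$$

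Here $\beta-\alpha\to0$ as $x\to\theta$, because $\theta$ lies in the closure of no bounded gap. So all tangent directions at $\gamma(\theta)$ are tangent to the parabola, and none is feasible. This proves the claim.

**EXAMPLE 2.** We say that $s$ *splits* $L$ if both $I_{s0}$ and $I_{s1}$ meet $L$. Put $\Lambda_1=\Lambda\cap\{t\le1\}$. For an infinite compact $L\subset\Gamma$, the set

$$E(L)=\{\delta_s^{12}(1,w_s)\mid s\text{ splits }L\}$$

is an infinite sequence in $\operatorname{int}\Lambda_1$ converging to $0$. We claim that

*$E(L)$ is thin at $0$ in $\Lambda_1$ if and only if $L$ is countable.*

If $L$ is countable, apply Lemma 2.3 (ii) to the words splitting $L$. Its hypothesis holds because $L$ is closed. By (2, 2), we have $q\ge1$ on $E(L)$, so (T1) gives thinness.

Let $L$ be uncountable, and let $U$ be convex and radial at $0$. There is $\varepsilon>0$ such that $U$ contains $\varepsilon(1,\gamma(\pm2))$ and also $\varepsilon(1,\gamma(\theta))$ for infinitely many $\theta\in L$. Arbitrarily long words $s$ split this infinite set. For them, $\varepsilon(1,w_s)\in U$ by Lemma 2.3 (i). As soon as $\delta_s^{12}\le\varepsilon$, we obtain a point of $E(L)$ in $U$. This proves the claim.

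Now let $K'\subset Q$ be compact with $\operatorname{co}K'=Q$, and put

$$K_3(L,K')=\{0\}\cup E(L)\cup(\{1\}\times K')\subset\mathbf R^3 .$$

Its convex hull is $\Lambda_1$. The points of $E(L)$ are interior to the hull, hence regular. At $0$ the only principal face is $\Lambda_1$. At a point of $\{1\}\times K'$, all active faces lie in $\{1\}\times Q$, so condition (c) is the same as for $K'$. Therefore

*$K_3(L,K')$ is stable if and only if $L$ is uncountable and $K'$ is stable.*

**REMARK.** The stable set $K_3(\Gamma,Q)$ consists of a planar convex set and one convergent sequence with its limit. Yet every polytope in its convex hull contains only finitely many terms of the sequence. Indeed, given finitely many points of $Q$, for every sufficiently long $s$ one of the caps $H_{s0},H_{s1}$ contains none of them. The corresponding $\ell_{si}$ separates $(1,w_s)$ from the cone over these points. Thus the converse of (T2) fails in dimension three.

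**EXAMPLE 3.** We place a Cantor set of copies of Example 2 along a parabola in $\mathbf R^4$. Write points as $(z,t,w)\in\mathbf R\times\mathbf R\times\mathbf R^2$, and put

$$\Phi(z,t,w)=(z,\ t+z^2,\ w),\qquad a_z=(z,z^2,0),$$

$$D=\operatorname{co}\Phi\bigl([-1,2]\times(\Lambda\cap\{1\le t\le3\})\bigr).$$

Let $L\subset\Gamma\times\Gamma$ be compact, with all sections $L_z=\{\theta\mid(z,\theta)\in L\}$, $z\in\Gamma$, infinite. Define

$$E=\{\Phi(z,v)\mid z\in\Gamma,\ v\in E(L_z)\},\qquad K_4(L)=\{a_z\mid z\in\Gamma\}\cup E\cup D.$$

For each $s$, the set of $z$ such that $s$ splits $L_z$ is compact. Hence $K_4(L)$ is compact. Let $C$ be its convex hull. We claim that

*all points of $E\cup D$ are regular, and $a_z$ is regular if and only if $L_z$ is uncountable.*

The concave function $t-z^2$ is at least $1$ on $D$, and it lies between $0$ and $1/2$ on the rest of $K_4(L)$. So $K_4(L)$ coincides with the convex set $D$ near each point of $D$. These points are regular by (0, 1) for $D$.

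A point $\Phi(z,\delta_s^{12}(1,w_s))$ of $E$ lies on the open segment from $a_z$ to $\Phi(z,2(1,w_s))\in\operatorname{int}D$. Hence $E\subset\operatorname{int}C$, and its points are regular.

Fix $z_0\in\Gamma$ and put $a=a_{z_0}$. Since $E$ accumulates at $a$, the only principal face at $a$ is $C$. No $a_z$ is interior to $C$, because $t\ge z^2$ on $C$. So $a$ is regular exactly when $E$ is not thin at $a$ in $C$.

The affine map $v\mapsto\Phi(z_0,v)$ sends $\Lambda_1$ into $C$ and $0$ to $a$. Inverse images in $\Lambda_1$ of radial convex sets are radial and convex. If $L_{z_0}$ is uncountable, Example 2 therefore shows that $E$ is not thin.

Suppose that $L_{z_0}$ is countable. We must also control the points of $E$ with $z\ne z_0$. Consider the affine maps

$$h=z-z_0,\qquad T=t-2z_0z+z_0^2,\qquad \pi(z,t,w)=(T,w).$$

We have $\pi(\Phi(z,v))=v+h^2(1,0,0)$ and $(1,0,0)\in\Lambda$. Hence $\pi(C)\subset\Lambda$. Moreover $T\ge h^2$ on $C$. Thus $p=|h|^3/T^2$, with value $0$ where $T=0$, is finite on $C$ and vanishes at $a$. It is convex, being the perspective of $|h|^3$.

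Let $\mathcal T$ consist of the words $s$ which split $L_z$ for some $z\in\Gamma$ with $|z-z_0|<\delta_s^8$. If $\theta\in I_s$ for infinitely many $s\in\mathcal T$, then $\theta\in L_{z_0}$, because $L$ is closed. Hence Lemma 2.3 (ii) applies to $L_{z_0}$ and $\mathcal T$, and gives a function $q$.

Take $b=\Phi(z,\delta_s^{12}(1,w_s))\in E$, so that $T(b)=\delta_s^{12}+h^2$. If $|h|\ge\delta_s^8$, then, since $|h|\le1$,

$$T(b)^2\le4\max\{\delta_s^{24},h^4\}\le4|h|^3,$$

and so $p(b)\ge1/4$. If $|h|<\delta_s^8$, then $s\in\mathcal T$, and (2, 2) gives

$$q(\pi(b))\ge\delta_s^{-14}(\delta_s^{14}-4\delta_s^{16})\ge1/2 .$$

The finite convex function $\max\{p,q\circ\pi\}$ on $C$ thus vanishes at $a$ and is at least $1/4$ on $E$. By (T1), the set $E$ is thin at $a$. This proves the claim.

#### § 2.3

**LEMMA 2.4.** *Let $A$ be an analytic subset of a compact metric space $X$. There is a compact $L\subset X\times\Gamma$, with all sections $L_x$ infinite, such that $L_x$ is uncountable for $x\in A$, and $L_x\subset\Gamma_0$ for $x\notin A$.*

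**PROOF.** The space $\Gamma\setminus\Gamma_0$ is Polish and zero dimensional, and its compact subsets have empty interior. It is therefore homeomorphic to $\mathbf N^{\mathbf N}$ ([5], 7.7), hence to $\mathbf N^{\mathbf N}\times\mathbf N^{\mathbf N}$. Write $A$ as the projection of a closed subset of $X\times\mathbf N^{\mathbf N}$, and multiply that subset by a second factor $\mathbf N^{\mathbf N}$. We obtain a closed set $L'\subset X\times(\Gamma\setminus\Gamma_0)$ whose sections are uncountable over $A$ and empty elsewhere.

Choose an infinite compact set $L^0\subset\Gamma_0$, for instance a sequence of distinct points together with its limit. Then $L=\overline{L'}\cup(X\times L^0)$ has the required properties. ∎

**PROOF of THEOREM 2.1, completeness.** A map whose values are nonempty compact subsets of a fixed compact metric space is Borel if its membership relation is closed. This applies to the section maps $x\mapsto L_x$ and to the constructions $K_2,K_3,K_4$ of § 2.2.

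Let $A,A'\subset\Gamma$ be analytic, and let $L,L'$ be the corresponding sets of Lemma 2.4. Examples 1 and 2 give

$$K_2(L'_x)\in\mathcal S_2\iff x\notin A',$$

$$K_3(L_x,K_2(L'_x))\in\mathcal S_3\iff x\in A\setminus A'.$$

This proves (ii) and (iii).

Now let $B=\{x\in\Gamma\mid(x,z)\in A\text{ for all }z\in\Gamma\}$, where $A\subset\Gamma^2$ is analytic. Lemma 2.4 with $X=\Gamma^2$ gives a compact set $L\subset\Gamma^3$. Put $L_x=\{(z,\theta)\mid(x,z,\theta)\in L\}$. By Example 3,

$$K_4(L_x)\in\mathcal S_4\iff x\in B.$$

Finally, condition (c) of Theorem 1.1 is unchanged when $\mathbf R^4$ is embedded affinely in $\mathbf R^d$. This proves (iv). ∎

The difference between three and four dimensions is already visible in a single set.

**COROLLARY 2.5.** *For $d\le3$, the regular points of every nonempty compact subset of $\mathbf R^d$ form a Borel set. There is a compact subset of $\mathbf R^4$ whose regular points do not form a Borel set.*

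**PROOF.** The first assertion follows from Proposition 2.2 (ii), since the vertices considered in § 2.1 form a countable set. For the second, apply Lemma 2.4 to an analytic non-Borel set $A\subset\Gamma$. By Example 3, the point $a_z$ is regular in $K_4(L)$ exactly when $z\in A$. ∎

### References

[1] H. BECKER: Pointwise limits of subsequences and $\Sigma^1_2$ sets. Fund. Math. 128 (1987), 159–170.

[2] L. DANZER, B. GRÜNBAUM and V. KLEE: Helly's theorem and its relatives. Proc. Sympos. Pure Math. 7 (1963), 101–180.

[3] D. GALE, V. KLEE and R. T. ROCKAFELLAR: Convex functions on convex polytopes. Proc. Amer. Math. Soc. 19 (1968), 867–873.

[4] S. KAKUTANI and V. KLEE: The finite topology of a linear space. Arch. Math. 14 (1963), 55–58.

[5] A. S. KECHRIS: Classical Descriptive Set Theory. Graduate Texts in Math. 156, Springer (1995).

[6] N. KOMURO: On basic properties of convex functions and convex integrands. Hokkaido Math. J. 18 (1989), 1–30.

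[7] I. PINELIS: A necessary and sufficient condition on the stability of the infimum of convex functions. arXiv:1307.3806 (2013).

[8] R. T. ROCKAFELLAR: Convex Analysis. Princeton Univ. Press (1970).

[9] G. SALINETTI and R. J.-B. WETS: On the relations between two types of convergence for convex functions. J. Math. Anal. Appl. 60 (1977), 211–226.
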